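\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\lsc}{\leq_{\mathrm{sc}}}
\newcommand{\lcp}{\leq_{\mathrm{cp}}}

\begin{document}
\title{A Single-Crossing Order for Arbitrary Coalitional Games and the Shifts It Induces in Stable Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang showed that when a strictly positive coalitional game becomes more ``centripetal'', strong and weak resistance to fission become easier and resistance to fusion becomes harder. We extend this theorem to transferable-utility games with arbitrary real values, to a strictly weaker single-crossing order, and to the medium category of resistance. Allocations are carried between the games by continuous maps, which can be chosen to preserve shares in Yang's case. The order is also necessary if the conclusions are to survive prohibitive fines on arbitrary families of coalitions. We then compare the stable partitions themselves. Every weakly stable partition has a weakly stable successor in which no player is newly alone and no coalition has simply broken into pieces. When the higher game has a unique stable partition, we determine exactly which transitions can occur within each category.

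\vspace*{3mm}\noindent{\bf Keywords: }Coalitional Game; Stability; Single Crossing; Balancedness; Risk Aversion

\vspace*{.1in}\noindent{\bf JEL Code: }C71
\end{abstract}

\section{Introduction}\label{introduction}

Insurers pool their books and small producers set up cooperatives. When the gains from acting together rise, we expect such groups to hold together more firmly, and perhaps to grow. This paper asks what ``rising gains'' must mean for the first expectation to hold, and how much of the second is true.

The closest work is Yang \cite{Y23}, which builds on the core-based study of Yang and Li \cite{YL20} and on the stability notions of Yang \cite{Y22}. A partition together with an allocation is stable when it resists both fission and fusion. Fission resistance comes in strong, medium, and weak categories. One strictly positive game is more centripetal than another when all its ratios $v(C)/v(S)$ with $S\subseteq C$ are at least as high. Theorem 1 of \cite{Y23} says that a rise in this order preserves feasibility and strong and weak fission resistance at fixed shares, while a fall preserves fusion resistance. These themes were later presented together in \cite{Y24}; our comparisons refer to the arXiv texts.

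Four matters remain unsettled in \cite{Y23}. The removal of positivity is posed as a problem. The medium category is omitted because it appears not to be monotone. There is no converse. Finally, apart from the two extreme partitions, the consolidation of stable solutions is suggested by a diagram rather than proved. We address all four along the chain
\begin{equation}\label{logic}
\mbox{Centripetality}\;\Longrightarrow\;\mbox{Single Crossing}\;\Longrightarrow\;\mbox{Shifts in Resistance and Stability}.
\end{equation}

Our order uses only the signs of a coalition's gains over its minimal balanced collections. It is defined for all real games, and it is unaffected by separate changes of scale and of the players' origins in the two games. Our main result, Theorem~\ref{t-main}, gives counterparts of all the inclusions of \cite{Y23} under this order, in all three categories. Fixed shares are replaced by a continuous map of allocations. Corollary~\ref{c-yang} recovers Yang's theorem with fixed shares, now including the medium category. Theorem~\ref{t-converse} is a converse: no weaker relation gives the inclusions if they must persist when any family of coalitions, singletons included, is heavily fined in both games.

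Theorem~\ref{t-main} also reaches the stable solutions. Each weakly stable partition of the lower game has a weakly stable successor in the higher game that isolates no player and dissolves no coalition. Theorem~\ref{t-exact} shows that nothing more can be promised about the successor partition, even under centripetality. For the strong and medium categories it shows that, when the higher game's stable partition is unique, the absence of dissolution is the only restriction. In those categories, more centripetality can take the unique stable partition of $n\geq 3$ players from two coalitions to $n-1$. Proposition~\ref{p-convex} restores true coarsening in those two categories when the higher game is convex on overlapping coalitions.

Several of our tools are borrowed. Single crossing as a basis for ordinal comparative statics is due to Milgrom and Shannon \cite{MS94}. Lemma~\ref{l-balance} is the theorem of Bondareva \cite{B63} and Shapley \cite{S67} for a restricted family of coalitions; see Faigle \cite{F89}. Our continuous map uses a partition of unity, as in Michael \cite{M56}. The ascent in Lemma~\ref{l-ascent} is a merge-and-split process of the kind studied by Apt and Radzik \cite{AR06}, Apt and Witzel \cite{AW09}, and Yang \cite{Y22}. The uncrossing in Proposition~\ref{p-convex} is familiar from Narayanan's \cite{N91} principal lattice of partitions. Our application to risk uses the known total balancedness of risk pooling; see Cs\'oka, Herings, and K\'oczy \cite{CHK09} and, recently, Blier-Wong and Lauzier \cite{BL26}.

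Section~\ref{absolute} describes allocations and gains, and Section~\ref{stability} recalls the stability notions. Section~\ref{ordering} contains the order, the main result, and its converse. Section~\ref{implications} determines the possible transitions between stable partitions. Section~\ref{risk} treats risk aversion, and Section~\ref{conclusion} concludes.

\section{The Absolute Form}\label{absolute}

Let $N$ be a set of $n$ players and $\mathscr C(N)$ the set of its nonempty subsets, or coalitions. A game is any $v\in\Re^{\mathscr C(N)}$, and we put $v(\emptyset)=0$. Since values may vanish or be negative, we work with payoffs instead of shares. Write $x(S)\equiv\sum_{i\in S}x(i)$. A coalition $C$ has the set of efficient allocations and the subset of individually rational ones
\[
E(C,v)\equiv\{x\in\Re^C:\,x(C)=v(C)\},
\]
\[
\partial(C,v)\equiv\{x\in E(C,v):\,x(i)\geq v(\{i\})\;\;\forall i\in C\}.
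\]
A coalition $S\subsetneq C$ is \emph{content} at $x$ in $v$ when $x(S)\geq v(S)$.

Suppose $|C|\geq 2$. Let $\Delta(C)$ be the polytope of weights $\delta(S)\geq 0$, indexed by the coalitions $S\subsetneq C$, with $\sum_{S\ni i}\delta(S)=1$ for every $i\in C$. Its finitely many vertices form the set $\Delta^{\mathrm e}(C)$; their supports are the minimal balanced collections. A \emph{split} of $C$ is a partition of $C$ into at least two blocks. We identify a split with its indicator vector, which is a vertex because $\Delta(C)$ lies in the unit cube.

The \emph{gain} of $C$ over $\delta\in\Delta(C)$ is
\[
g(v,C,\delta)\equiv v(C)-\sum_S\delta(S)\,v(S).
\]
For every $x\in E(C,v)$,
\begin{equation}\label{identity}
g(v,C,\delta)=\sum_S\delta(S)\,[x(S)-v(S)].
\end{equation}

\begin{lemma}\label{l-balance}
Let $|C|\geq 2$ and let $\cF$ be a family of proper sub-coalitions of $C$. Some $x\in E(C,v)$ makes all members of $\cF$ content if and only if $g(v,C,\delta)\geq 0$ for every $\delta\in\Delta^{\mathrm e}(C)$ supported in $\cF$. When $\cF$ is the support of a vertex $\delta$, this condition reduces to $g(v,C,\delta)\geq 0$.
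\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l-balance}: }Necessity follows from~(\ref{identity}). If no such $x$ exists, Farkas' lemma gives weights $\delta\geq 0$ on $\cF$ and a real $t$ with
\[
\sum_{S\ni i}\delta(S)=t\quad\forall i\in C,\qquad \sum_S\delta(S)\,v(S)>t\,v(C).
\]
These conditions exclude $\delta=0$, so $t>0$. Then $\delta/t$ is a member of $\Delta(C)$ with negative gain. The members supported in $\cF$ form a face of $\Delta(C)$, and some vertex of this face has negative gain as well.

For the last claim, let $\delta'\in\Delta(C)$ be supported in the support of a vertex $\delta$. Both $\delta\pm\epsilon(\delta'-\delta)$ lie in $\Delta(C)$ for small $\epsilon>0$, so $\delta'=\delta$. \qed

\section{Resistance and Stability}\label{stability}

We use the notions of \cite{Y22}, written one block at a time. For a partition $\cP$ of $N$, let $\mathscr X(v,\cP)\equiv\prod_{C\in\cP}\partial(C,v)$. A pair $(\cP,x)$ is \emph{feasible} when $x\in\mathscr X(v,\cP)$, and such pairs form $\mathscr Q(v)$. A feasible pair is fission-resistant in a given category when, for every $C\in\cP$ and every split $\pi$ of $C$,
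\begin{itemize}
\item strong ($+$): every block of $\pi$ is content at $x$;
\item medium ($0$): $g(v,C,\pi)\geq 0$;
\item weak ($-$): some block of $\pi$ is content at $x$.
\end{itemize}
The weak notion is Definition 3 of \cite{Y22} and display (9) of \cite{Y23}. We do not use display (10) of \cite{Y23}, which is offered as a restatement but holds for every feasible pair.

For $*\in\{+,0,-\}$, let $\mathbb Q^{\mathrm i*}(v)$ be the set of $*$-fission-resistant pairs and $\mathbb P^{\mathrm i*}(v)$ the set of partitions occurring in them. By~(\ref{identity}), strong implies medium and medium implies weak.

A partition $\cP$ is \emph{fusion-resistant} when $v(U)\leq\sum_{C\in\cP,\,C\subseteq U}v(C)$ for every union $U$ of two or more of its blocks. These partitions form $\mathbb P^{\mathrm u}(v)$. The stable solutions are
\[
\mathbb S^*(v)\equiv\{(\cP,x)\in\mathbb Q^{\mathrm i*}(v):\,\cP\in\mathbb P^{\mathrm u}(v)\},
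\]
and a partition is \emph{$*$-stable} when it occurs in one of them. The \emph{worth} of $\cP$ is $\sum_{C\in\cP}v(C)$. A partition of maximal worth gains from no split and no merger. In particular it admits a feasible allocation, so it is $0$-stable and hence weakly stable.

We shall need to reach weak stability while keeping track of payoffs.

\begin{lemma}\label{l-ascent}
For every $(\cP,z)\in\mathscr Q(v)$ there is $(\cR,y)\in\mathbb S^-(v)$ such that $y\geq z$ and $v(B)>z(B)$ for every $B\in\cR\setminus\cP$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l-ascent}: }Start from $(\cP,z)$ and make the following moves for as long as possible. If a union of blocks violates fusion resistance, merge those blocks and add equal parts of the surplus to their members' payoffs. If a block has a split with no content part, carry out the split and let each part distribute its own surplus in the same way.

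Each move keeps the pair feasible, strictly raises the payoff of every participant, and leaves other payoffs unchanged. The worth strictly increases, so the process stops at some $(\cR,y)\in\mathbb S^-(v)$ with $y\geq z$. A block $B\in\cR\setminus\cP$ was created by a move. Hence $v(B)=y(B)>z(B)$. \qed

To compare two partitions, we say that the passage from $\cP^1$ to $\cP^2$
\begin{itemize}
\item \emph{shrinks a coalition} if some block of $\cP^1$ strictly contains a block of $\cP^2$;
\item \emph{dissolves a coalition} if some block of $\cP^1$ is a union of two or more blocks of $\cP^2$;
\item \emph{isolates a player} if some singleton belongs to $\cP^2$ but not to $\cP^1$.
\end{itemize}
Each of the last two implies the first. A passage to a coarser partition does none of the three.

\section{The Single-Crossing Order}\label{ordering}

We write $v^1\lsc v^2$ when, for every coalition $C$ with $|C|\geq 2$,
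\begin{align}
g(v^1,C,\delta)\geq 0\;&\Longrightarrow\;g(v^2,C,\delta)\geq 0 &&\mbox{for all }\delta\in\Delta^{\mathrm e}(C),\label{sc-weak}\\
g(v^1,C,\pi)>0\;&\Longrightarrow\;g(v^2,C,\pi)>0 &&\mbox{for all splits }\pi\mbox{ of }C.\label{sc-strict}
\end{align}
Like centripetality, this relation is reflexive and transitive, though not antisymmetric. Replacing $v(S)$ by $\lambda v(S)+a(S)$, with $\lambda>0$ and $a\in\Re^N$, multiplies all gains by $\lambda$. Such a change in either game therefore has no effect on the order.

A \emph{transport} for $C$ is a map $T_C:E(C,v^1)\to E(C,v^2)$ such that every sub-coalition content at $x$ in $v^1$ is content at $T_Cx$ in $v^2$. Given transports for all coalitions, $T_\cP$ applies $T_C$ on each block $C$ of $\cP$, and $T(\cP,x)\equiv(\cP,T_\cP x)$.

\begin{theorem}\label{t-main}
Let $v^1,v^2\in\Re^{\mathscr C(N)}$ satisfy $v^1\lsc v^2$. Then every coalition has a continuous transport, and the following hold for any choice of transports.
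\begin{enumerate}
\item[(a)] For every coalition $C$ and partition $\cP$,
\[
T_C\,\partial(C,v^1)\subseteq\partial(C,v^2),\qquad T_\cP\,\mathscr X(v^1,\cP)\subseteq\mathscr X(v^2,\cP),
\]
and hence $T\mathscr Q(v^1)\subseteq\mathscr Q(v^2)$.
\item[(b)] $T\mathbb Q^{\mathrm i*}(v^1)\subseteq\mathbb Q^{\mathrm i*}(v^2)$ for each $*\in\{+,0,-\}$.
\item[(c)] $\mathbb P^{\mathrm u}(v^1)\supseteq\mathbb P^{\mathrm u}(v^2)$.
\item[(d)] For every $(\cP^1,x)\in\mathbb S^-(v^1)$ there is $(\cP^2,y)\in\mathbb S^-(v^2)$ with $y\geq T_{\cP^1}x$ such that the passage from $\cP^1$ to $\cP^2$ dissolves no coalition and isolates no player. If $(\cP^1,x)\in\mathbb S^+(v^1)$, the passage can be chosen to shrink no coalition.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-main}: }For a singleton there is just one map, and it is a transport. Let $|C|\geq 2$. For $x\in E(C,v^1)$, let $\cF(x)$ be the family of proper sub-coalitions that are content at $x$ in $v^1$. As $x$ varies, these families form a finite collection $\mathbb K$.

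Take $\cF\in\mathbb K$. By Lemma~\ref{l-balance}, $g(v^1,C,\delta)\geq 0$ for every vertex $\delta$ supported in $\cF$. By~(\ref{sc-weak}) the same holds for $v^2$. A second use of the lemma gives $y_\cF\in E(C,v^2)$ at which all members of $\cF$ are content in $v^2$. Define
\[
\omega_\cF(x)\equiv\prod_{\emptyset\neq S\subsetneq C,\;S\notin\cF}\max\{v^1(S)-x(S),0\},\qquad
T_Cx\equiv\frac{\sum_{\cF\in\mathbb K}\omega_\cF(x)\,y_\cF}{\sum_{\cF\in\mathbb K}\omega_\cF(x)},
\]
where an empty product equals one. The weight $\omega_\cF(x)$ is positive exactly when $\cF(x)\subseteq\cF$. Since $\cF(x)\in\mathbb K$, the denominator is positive and $T_C$ is continuous. Moreover, $T_Cx$ is a convex combination of efficient allocations, each of which makes all of $\cF(x)$ content in $v^2$. So $T_C$ is a transport.

Now take any transports. They preserve efficiency and the contentment of singletons, which gives (a). If every block of a split is content at $x$, the same is true at $T_Cx$; likewise with ``some'' in place of ``every''. This gives the strong and weak cases of (b). The medium case follows from (a) and~(\ref{sc-weak}), because splits are vertices.

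For (c), suppose $\cP\notin\mathbb P^{\mathrm u}(v^1)$. Some of its blocks form a split $\pi$ of a coalition $U$ with $g(v^1,U,\pi)>0$. By~(\ref{sc-strict}), $g(v^2,U,\pi)>0$, so $\cP\notin\mathbb P^{\mathrm u}(v^2)$.

For (d), put $z\equiv T_{\cP^1}x$. By (b), $(\cP^1,z)\in\mathbb Q^{\mathrm i-}(v^2)$. Let $(\cP^2,y)$ be the solution that Lemma~\ref{l-ascent} produces from this pair in $v^2$. A block of $\cP^2$ lying strictly inside a block of $\cP^1$ does not belong to $\cP^1$, so it is not content at $z$. Such a block cannot be a singleton, by individual rationality. Such blocks cannot make up a whole block of $\cP^1$, by weak fission resistance. If $(\cP^1,x)$ is strongly stable, then $(\cP^1,z)$ is strongly fission-resistant by (b), and there are no such blocks at all. \qed

The order is not necessary for the inclusions between two fixed games, since some gains may be irrelevant to both. It becomes necessary once coalitions can be priced out of use. For $\cD\subseteq\mathscr C(N)$ and $M>0$, let
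\[
v_{\cD,M}\equiv v-M\,\mathbf 1_\cD
\]
be the game in which each coalition of $\cD$ pays the fine $M$.

\begin{theorem}\label{t-converse}
For $v^1,v^2\in\Re^{\mathscr C(N)}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $v^1\lsc v^2$.
\item[(ii)] For every $\cD\subseteq\mathscr C(N)$ and all large $M$, $v^1_{\cD,M}\lsc v^2_{\cD,M}$.
\item[(iii)] For every $\cD\subseteq\mathscr C(N)$ and all large $M$,
\[
\mathbb P^{\mathrm i+}(v^1_{\cD,M})\subseteq\mathbb P^{\mathrm i+}(v^2_{\cD,M}),\qquad
\mathbb P^{\mathrm u}(v^1_{\cD,M})\supseteq\mathbb P^{\mathrm u}(v^2_{\cD,M}).
\]
\end{enumerate}
Also, without any fines, a coalition $C$ with $|C|\geq 2$ has a transport if and only if~(\ref{sc-weak}) holds at $C$.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-converse}: }Assume (i). For $k=1,2$,
\[
g(v^k_{\cD,M},C,\delta)=g(v^k,C,\delta)-M\,g(\mathbf 1_\cD,C,\delta).
\]
If $g(\mathbf 1_\cD,C,\delta)=0$, the fine changes neither gain. Otherwise both gains have the same nonzero sign for large $M$. There are finitely many coalitions and vertices, so (ii) follows. Theorem~\ref{t-main} leads from (ii) to (iii).

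Assume (iii), and let $\delta\in\Delta^{\mathrm e}(C)$ have $g(v^1,C,\delta)\geq 0$. By Lemma~\ref{l-balance}, some $x\in E(C,v^1)$ makes the support of $\delta$ content. Let $\cD$ consist of the other proper sub-coalitions of $C$. For large $M$, all proper sub-coalitions are content at $x$ in $v^1_{\cD,M}$. The partition formed by $C$ and the singletons outside $C$ thus lies in $\mathbb P^{\mathrm i+}(v^1_{\cD,M})$, and hence in $\mathbb P^{\mathrm i+}(v^2_{\cD,M})$. Neither $C$ nor the support of $\delta$ is fined, so~(\ref{identity}) gives $g(v^2,C,\delta)\geq 0$. This proves~(\ref{sc-weak}).

Next let a split $\pi$ of $C$ have $g(v^2,C,\pi)\leq 0$. Let $\cP$ consist of $\pi$ and the singletons outside $C$. Fine every coalition except $C$ and the blocks of $\cP$. For large $M$, $\cP$ is fusion-resistant in $v^2_{\cD,M}$, and hence in $v^1_{\cD,M}$. Thus $g(v^1,C,\pi)\leq 0$. This proves~(\ref{sc-strict}), and with it (i).

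For the last claim, the construction of $T_C$ in Theorem~\ref{t-main} used only~(\ref{sc-weak}) at $C$. Conversely, let $T_C$ be a transport and let a vertex $\delta$ have $g(v^1,C,\delta)\geq 0$. Choose $x$ as above and apply~(\ref{identity}) to $T_Cx$ to get $g(v^2,C,\delta)\geq 0$. \qed

We now locate centripetality inside our order. The following criterion is a system of linear inequalities and needs no list of balanced collections.

\begin{proposition}\label{p-affine}
A coalition $C$ with $|C|\geq 2$ has an affine transport if and only if there are $\lambda\geq 0$ and $a\in\Re^C$ with
\begin{equation}\label{affine}
v^2(C)=\lambda v^1(C)+a(C),\qquad v^2(S)\leq\lambda v^1(S)+a(S)\quad\forall S\subsetneq C.
\end{equation}
In that case $x\mapsto\lambda x+a$ is a transport. If every such $C$ satisfies~(\ref{affine}) with its own $a$ and its own $\lambda>0$, then $v^1\lsc v^2$.
\end{proposition}

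\noindent{\bf Proof of Proposition~\ref{p-affine}: }Under~(\ref{affine}), $x\mapsto\lambda x+a$ preserves efficiency and contentment. Also $g(v^2,C,\delta)\geq\lambda\,g(v^1,C,\delta)$ for all $\delta\in\Delta(C)$, which gives the last claim.

Conversely, let $T_C$ be an affine transport. Its linear part $L$ maps $H\equiv\{z\in\Re^C:z(C)=0\}$ into itself. The $i$th coordinate of $T_Cx$ is bounded below on the half-space $\{x\in E(C,v^1):x(i)\geq v^1(\{i\})\}$. Hence $(Lz)(i)=\lambda_iz(i)$ on $H$ for some $\lambda_i\geq 0$. Applying $L$ to the difference of two unit vectors shows that all the $\lambda_i$ equal one number $\lambda$. So $T_Cx=\lambda x+a$ for some $a$. Efficiency gives the equality in~(\ref{affine}), and an efficient $x$ with $x(S)=v^1(S)$ gives the inequality for $S$. \qed

A game is strictly positive in the sense of \cite{Y23} when $v(\{i\})\geq 0$ for all $i$ and $v(C)>0$ for $|C|\geq 2$. For such games, the centripetality relation $v^1\lcp v^2$ reads
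\[
\frac{v^2(S)}{v^2(C)}\leq\frac{v^1(S)}{v^1(C)}\qquad\mbox{for all coalitions }S\subsetneq C.
\]
This is~(\ref{affine}) with $a=0$ and $\lambda=v^2(C)/v^1(C)$. The resulting transport leaves every share $x(i)/v(C)$ unchanged. We have thus obtained the first link in~(\ref{logic}).

\begin{corollary}\label{c-yang}
If $v^1,v^2$ are strictly positive and $v^1\lcp v^2$, then $v^1\lsc v^2$, and Theorem~\ref{t-main} holds with share-preserving transports. In particular, Theorem 1 of \cite{Y23} holds, and it extends to the medium category.
\end{corollary}

The doubt about the medium category in \cite{Y23} came from combining ratios with different denominators. This difficulty disappears when splits are tested one block at a time.

Our order is strictly weaker than centripetality, and nonlinear transports can be unavoidable. Let $N=\{1,2,3\}$ and
\[
v^1(N)=v^2(N)=3,\qquad v^1(\{1,2\})=4,\qquad v^2(\{1,2\})=5,
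\]
with all other values zero. The vertices of $\Delta(N)$ are the four splits and the vector with weight $1/2$ on each pair. The two games' gains are $(-1,-2)$ for the split $\{\{1,2\},\{3\}\}$, $(3,3)$ for the other splits, and $(1,1/2)$ for the last vertex. The signs agree on two-player coalitions too, so $v^1\lsc v^2$.

Yet~(\ref{affine}) at $N$ would require both $3-3\lambda\geq 0$ and $3-3\lambda\geq 5-4\lambda$, which is impossible. Adding $|S|$ to each value makes both games strictly positive. No changes of scale and origins can produce $v^1\lcp v^2$, since that would yield an affine transport.

\section{Further Implications for Stable Partitions}\label{implications}

Theorem~\ref{t-main}(d) stops short of saying that stable partitions become coarser. We now determine what can be said. To make a transition unavoidable, we require the higher game to have only one stable partition.

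\begin{theorem}\label{t-exact}
Let $\cP^1$ and $\cP^2$ be partitions of $N$, and consider the passage from $\cP^1$ to $\cP^2$.
\begin{enumerate}
\item[(a)] Let $*\in\{+,0\}$. There are games $v^1\lsc v^2$ such that $\cP^1$ is $*$-stable in $v^1$ and $\cP^2$ is the only $*$-stable partition of $v^2$ if and only if the passage dissolves no coalition.
\item[(b)] There are games $v^1\lsc v^2$ such that $\cP^1$ is weakly stable in $v^1$ and $\cP^2$ is the only weakly stable partition of $v^2$ if and only if the passage dissolves no coalition and isolates no player.
\item[(c)] There are games $v^1\lsc v^2$ such that $\cP^k$ is the only weakly stable partition of $v^k$ for both $k=1,2$ if and only if the passage shrinks no coalition.
\end{enumerate}
Whenever such games exist, they can be chosen strictly positive with $v^1\lcp v^2$. In (a), $\cP^1$ can in addition be made the only $*$-stable partition of $v^1$.
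\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-exact}: }The case $n=1$ is trivial, so let $n\geq 2$.

\medskip\noindent\emph{Necessity.} For (a), suppose $C\in\cP^1$ has a split $\pi\subseteq\cP^2$. By Theorem~\ref{t-main}(b), some $(\cP^1,z)$ is $*$-fission-resistant in $v^2$, so $g(v^2,C,\pi)\geq 0$. The fusion resistance of $\cP^2$ forces equality. In a stable solution on $\cP^2$, replace $\pi$ by $C$ and use $z$ on $C$. The new pair is $*$-fission-resistant, as this is checked block by block. It is fusion-resistant because each union of its blocks is a union of blocks of $\cP^2$ with the same total value. This contradicts uniqueness.

Necessity in (b) is Theorem~\ref{t-main}(d).

For (c), a partition of maximal worth in $v^1$ is weakly stable and so equals $\cP^1$. Thus $\cP^1$ is $0$-stable in $v^1$, and some $(\cP^1,z)$ lies in $\mathbb Q^{\mathrm i0}(v^2)$. Suppose $B\in\cP^2$ lies strictly inside $C\in\cP^1$, and fix $j\in B$. Change $z$ on $C$ by giving each $i\neq j$ the amount $v^2(\{i\})$ and giving $j$ the rest. The pair remains feasible. Medium resistance against the split of $C$ into $B$ and singletons gives
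\[
z(B)=v^2(C)-\sum_{i\in C\setminus B}v^2(\{i\})\geq v^2(B).
\]
Lemma~\ref{l-ascent} now yields a weakly stable partition of $v^2$ that does not contain $B$. This contradicts uniqueness.

\medskip\noindent\emph{From one game to an ordered pair.} For sufficiency we shall construct games $u$ with $u(\{i\})=0$ and $u\geq -1$. Given such a game, put $v^2(S)\equiv u(S)+|S|\geq 1$. Adding one to every payoff shows that $u$ and $v^2$ have the same resistant and stable partitions. Fix $0<\epsilon<1/\max_Sv^2(S)$ and define
\[
v^1(S)\equiv\begin{cases}
v^2(S)&\mbox{if $S$ lies inside a block of $\cP^1$},\\
\epsilon\,v^2(S)&\mbox{otherwise}.
\end{cases}
\]
The ratio $v^2/v^1$ is nondecreasing under inclusion, so $v^1\lcp v^2$.

In $v^1$, coalitions of the second kind have values below one and all others have values at least one. Hence $\cP^1$ is fusion-resistant in $v^1$, and every partition that admits a feasible allocation in $v^1$ refines $\cP^1$. In particular, $\cP^1$ is $*$-stable in $v^1$ whenever $\cP^1\in\mathbb P^{\mathrm i*}(u)$.

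Call a coalition \emph{firm} if some efficient allocation in $u$ gives each proper sub-coalition strictly more than its value. Singletons are firm. If all blocks of $\cP^1$ are firm, then $\cP^1$ is strongly stable in $v^1$, and by~(\ref{identity}) none of its proper refinements is fusion-resistant. It is then the only stable partition of $v^1$ in every category.

In the rest of the proof, $\cL$ is the set of blocks of $\cP^2$ with at least two players.

\medskip\noindent\emph{Sufficiency in (b) and (c).} In both cases no player is isolated. Let $N'$ be the union of the members of $\cL$, and define
\begin{equation}\label{first-game}
u(S)\equiv\begin{cases}
n&\mbox{if }S\in\cL,\\
|S|-1&\mbox{if $S\notin\cL$ and either $S\subseteq N'$ or $|S|=1$},\\
-1&\mbox{otherwise}.
\end{cases}
\end{equation}
Take any $(\cR,y)\in\mathbb S^-(u)$; one exists by Section~\ref{stability}. Since $y\geq 0$, no block has value $-1$. So the players outside $N'$ are alone, as in $\cP^2$. Let $D$ be the union of the blocks of $\cR$ that lie in $N'$ and do not belong to $\cL$. It is a union of members of $\cL$.

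Suppose $D$ consists of $m\geq 1$ blocks of $\cR$. Their total value is $|D|-m$, while $u(D)\geq|D|-1$. Fusion resistance gives $m=1$, so $D\in\cR\setminus\cL$. The members of $\cL$ inside $D$ then form a split of $D$. None of them is content, since each has value $n>|D|-1=y(D)$. This contradicts weak stability. Hence $D=\emptyset$ and $\cR=\cP^2$.

Now take $C\in\cP^1$ with $|C|\geq 2$. As no player is isolated, $C\subseteq N'$ and $u(C)\geq|C|-1$. Equal division gives each coalition $S\subsetneq C$ at least $|S|-|S|/|C|>|S|-1$. Thus every proper sub-coalition outside $\cL$ receives strictly more than its value. If no coalition is dissolved, each split of $C$ has a block outside $\cL$. Then $\cP^1\in\mathbb P^{\mathrm i-}(u)$, which proves (b). If no coalition shrinks, $C$ is firm, which proves (c).

\medskip\noindent\emph{Sufficiency in (a).} If $\cP^2=\{N\}$, no coalition shrinks and we use~(\ref{first-game}) again. Equal division makes $\{N\}$ strongly stable, so it is the only stable partition in every category.

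Otherwise $N\notin\cP^2$, and also $N\notin\cP^1$ because nothing is dissolved. Let $q(S)$ count the members of $\cL$ contained in $S$, and define
\[
u(S)\equiv\begin{cases}
0&\mbox{if }|S|=1,\\
n&\mbox{if }S\in\cL,\\
n\,q(S)+1&\mbox{if $S\in\cP^1\setminus\cP^2$ and $|S|\geq 2$},\\
n\,q(N)-1/2&\mbox{if }S=N,\\
-1&\mbox{otherwise}.
\end{cases}
\]

First, $\cP^2$ is strongly stable. Equal division in $B\in\cL$ gives each member at least one, while each proper sub-coalition of $B$ has value at most one. A union of two or more blocks of $\cP^2$ does not belong to $\cP^1$. So it either has value $-1$ or equals $N$, whose value is below the worth $n\,q(N)$ of $\cP^2$.

Second, no other partition is $0$-stable. The split $\cP^2$ rules out $\{N\}$. Let $\cR\neq\cP^2,\{N\}$ admit a feasible allocation. Its blocks are singletons or members of $\cP^1\cup\cP^2$, so none is a union of two or more blocks of $\cP^2$. Therefore $\cR$ is not coarser than $\cP^2$, and some member of $\cL$ lies in no block of $\cR$. As $\cR$ has at most $n/2$ non-singleton blocks,
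\[
\sum_{S\in\cR}u(S)\leq n\,(q(N)-1)+\frac n2<u(N).
\]
So $\cR$ is not fusion-resistant.

Third, every $C\in\cP^1$ with $|C|\geq 2$ is firm. Its proper sub-coalitions are not in $\cP^1$ and thus satisfy $u(S)\leq n\,q(S)$. If $C\in\cL$, then $q(S)=0$ and equal division works. Otherwise, divide $n$ equally within each member of $\cL$ contained in $C$, and give each player of $C$ a further $1/|C|$. This allocation is efficient and gives each $S$ more than $n\,q(S)$. \qed

Consolidation in the literal sense can therefore fail badly, even under centripetality. For $n\geq 3$, the passage
\[
\{\{1\},\{2,\ldots,n\}\}\;\longrightarrow\;\{\{1,2\},\{3\},\ldots,\{n\}\}
\]
dissolves no coalition. By (a), it can occur between unique strongly stable partitions, and between unique medium ones. For even $n$, the passage from two halves of $N$ to $n/2$ pairs that straddle them shrinks no coalition. By (c), it can occur between unique weakly stable partitions.

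An assumption on the higher game alone restores coarsening in the strong and medium categories. Call $v$ \emph{convex on overlapping coalitions} when
\[
v(A)+v(B)\leq v(A\cup B)+v(A\cap B)\qquad\mbox{whenever }A\cap B\neq\emptyset.
\]
Such a game need not be superadditive. Let $\cP^1\vee\cP^2$ denote the finest common coarsening of two partitions.

\begin{proposition}\label{p-convex}
Let $v^1\lsc v^2$, let $v^2$ be convex on overlapping coalitions, and let $*\in\{+,0\}$. If $\cP^1$ is $*$-stable in $v^1$ and $(\cP^2,y)\in\mathbb S^*(v^2)$, then $(\cP^1\vee\cP^2,y)\in\mathbb S^*(v^2)$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{p-convex}: }Let $\cR\in\mathbb P^{\mathrm u}(v^2)$. For a coalition $S$, let $B_1,\ldots,B_m$ be the blocks of $\cR$ meeting $S$, and let $U$ be their union. Apply convexity to $S\cup B_1\cup\cdots\cup B_{j-1}$ and $B_j$ for each $j$, and add. With fusion resistance, this gives
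\begin{equation}\label{uncross}
v^2(S)-\sum_jv^2(S\cap B_j)\leq v^2(U)-\sum_jv^2(B_j)\leq 0.
\end{equation}
If $S\in\cP^1$, the left side is nonnegative by Theorem~\ref{t-main}(b), so the middle term is zero. Merging the $B_j$ then preserves fusion resistance and keeps any feasible allocation feasible. Starting from $\cP^2$, do this for each $S\in\cP^1$ in turn. We find that $\cP^1\vee\cP^2$ is fusion-resistant and that $y$ is feasible for it.

With $\cR=\cP^2$,~(\ref{uncross}) says that $v^2(S)\leq\sum_{B\in\cP^2}v^2(S\cap B)$ for every $S$. In the strong case the right side is at most $y(S)$, as required. In the medium case, let $\pi$ be a split of a block $W$ of $\cP^1\vee\cP^2$. Then
\[
\sum_{S\in\pi}v^2(S)\leq\sum_{B\in\cP^2,\,B\subseteq W}\;\sum_{S\in\pi}v^2(S\cap B)\leq\sum_{B\in\cP^2,\,B\subseteq W}v^2(B)=y(W)=v^2(W).
\]
This is medium fission resistance. \qed

\section{From Risk Aversion to Single Crossing}\label{risk}

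The two risk models of \cite{Y23} produce centripetally ordered games, so Theorem~\ref{t-main} applies to them through Corollary~\ref{c-yang}. The weaker order also covers pools of unequal and dependent inputs.

Let $\mathbb L$ be a linear space of random variables, and let $R^1,R^2:\mathbb L\to\Re$ be positively homogeneous rewards. Player $i$ brings an input $\Theta(i)\in\mathbb L$. Coalition $C$ also has a deterministic synergy or cost $m(C)\in\Re$. With $\Theta(C)\equiv\sum_{i\in C}\Theta(i)$, define
\begin{equation}\label{pool}
v^k(C)\equiv m(C)+R^k(\Theta(C)),\qquad k=1,2.
\end{equation}

\begin{proposition}\label{p-risk}
The games~(\ref{pool}) satisfy $v^1\lsc v^2$ for all $N$, $m$, and $\Theta$ if and only if $G\equiv R^2-R^1$ is superadditive.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{p-risk}: }For $\delta\in\Delta(C)$ we have $\Theta(C)=\sum_S\delta(S)\Theta(S)$. If $G$ is superadditive, its positive homogeneity gives
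\[
g(v^2,C,\delta)-g(v^1,C,\delta)=G(\Theta(C))-\sum_S\delta(S)\,G(\Theta(S))\geq 0.
\]
Both~(\ref{sc-weak}) and~(\ref{sc-strict}) follow.

Conversely, give two players arbitrary inputs $Y$ and $Z$. Choose $m$ so that the gain of $N$ over its only split is zero in $v^1$. The gain in $v^2$ is then $G(Y+Z)-G(Y)-G(Z)$, and it is nonnegative by~(\ref{sc-weak}). \qed

Comparing risk attitudes through a concave difference is in the spirit of Ross \cite{R81}. For $R^k(Y)=\mathbb E[Y]-r^k\sqrt{\mathrm{Var}(Y)}$, the condition holds whenever $r^1\leq r^2$. In model~(\ref{pool}), Theorem~\ref{t-main} thus applies to any square-integrable inputs, with no upper bound on risk aversion.

Centripetality can fail here even when all values are positive. Take two players with $m=0$ and $\Theta(1)\equiv 1$, and let $\Theta(2)$ have mean and variance one. As $r$ rises from $0$ to $1/2$, the ratio $v(N)/v(\{1\})$ falls from $2$ to $3/2$.

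\section{Concluding Remarks}\label{conclusion}

The comparative statics of fission and fusion rest on the signs of finitely many gains and need no positivity. They impose definite restrictions on stable partitions, but these fall short of coarsening, and centripetality permits the same transitions in Theorem~\ref{t-exact} as our weaker order. That theorem concerns two games at a time. We have not characterized the sequences of unique stable partitions that can arise along longer chains, nor treated nontransferable utility.

\end{document}
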